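# Characterizing the Expressivity of Every Set of Attention Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

A local attention head reads the previous $k$ tokens. Li and Cotterell (2026) equate fixed-precision transformers built from such heads with a temporal logic that asks whether something occurred in the window. We show that this equivalence fails for every $k\ge 3$, because a head can also count. We then determine the expressive power of every finite set of window sizes, with or without global attention. When sums do not depend on token order, each class is captured by a counting logic and by a decidable condition on the minimal automaton. The key fact is that a window of size $k$ loses order information only on stretches of period $k$ or $k+1$. This settles all comparisons between windows. Window $j$ simulates window $k$ exactly when $k\equiv 0$ or $j \pmod{j(j+1)}$. A set of windows matches window one exactly when some size is odd and the numbers $k(k+1)/2$ have no common factor. When local heads instead sum from left to right, every window size except two has the power of window one.

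## 1 Introduction

Many transformer language models mix global attention, which reads the whole prefix, with local attention, which reads a window of fixed size. Li and Cotterell (2025) identify fixed-precision global attention with $\mathrm{LTL}[\mathbf P]$, the temporal logic of the operator "at some earlier position". Li and Cotterell (2026, Theorems 4.2 and 4.3) extend this account to windows. They state that $k$-local transformers recognize exactly $\mathrm{LTL}[\mathbf Y^{\le k}]$ and that hybrid transformers recognize exactly $\mathrm{LTL}[\mathbf P,\mathbf Y^{\le k}]$. Here $\mathbf Y^{\le k}$ means "at one of the previous $k$ positions".

The case $k=1$ is well understood. It yields the definite languages and, with global attention, the locally $\mathcal R$-trivial languages. Nowak et al. (2026) obtain the same two classes algebraically. For larger windows, however, the published argument assumes that nested uses of $\mathbf Y^{\le k}$ can count the positions in a window. We show that they cannot when $k\ge3$. To our knowledge, this leaves no valid characterization for these windows, and no automata-theoretic characterization for any window larger than one.

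We give both, for an arbitrary finite set $K$ of window sizes. Under order-independent summation, the right logic replaces $\mathbf Y^{\le k}$ by counting operators. The main work is to find what this logic can express. A single head sees only a multiset, but the windows of neighboring positions overlap, and deeper layers can exploit the overlap. We prove that they recover the order of the recent tokens except in finitely many explicit periodic situations. This gives a forbidden-configuration theorem for local models and another for hybrid models. It also reduces every comparison between sets of windows to arithmetic. For instance, windows $5$ and $7$ together are as expressive as window $1$, whereas windows $2$ and $3$ together are not.

Two related sources of order information are known. Li, Mao and Teng (2026) subtract consecutive window histograms to recover the token that left the window during autoregressive generation. We use the same subtraction inside a single forward pass. Park et al. (2026) use non-associative addition to recover the order of distinct tokens. In that spirit, we show that left-to-right summation lets any window of size at least three identify the previous token, even when tokens repeat.

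## 2 Linear Temporal Logic

In this section, we introduce the counting fragments, characterize them by automata, and compare them.

### 2.1 Preliminaries

**Strings and Formulas.** Fix an alphabet $\Sigma$ with at least two tokens. A string $w$ of length $N$ has positions $1,\dots,N+1$, the last of which carries no token. Formulas are built from $\top$ and the atoms $\pi_a$ ("the token here is $a$") using Boolean connectives and the following operators.

- $\mathbf P\psi$ holds at $n$ if $\psi$ holds at some position $m<n$.
- $\mathbf C_k^h\psi$, for $1\le h\le k$, holds at $n$ if $\psi$ holds at $h$ or more positions $m$ with $\max(1,n-k)\le m<n$.

Thus $\mathbf Y^{\le k}=\mathbf C_k^1$ and $\mathbf Y=\mathbf C_1^1$. A formula defines the set of strings that satisfy it at position $N+1$. Its **depth** is the nesting depth of its temporal operators.

**Fragments.** Throughout, $K$ and $J$ are finite nonempty sets of positive integers. The fragment $\mathrm{LTL}[\mathbf C_K]$ allows the operators $\mathbf C_k^h$ with $k\in K$, and $\mathrm{LTL}[\mathbf P,\mathbf C_K]$ also allows $\mathbf P$. We write $\mathbf C_k$ for $\mathbf C_{\{k\}}$ and identify each fragment with the languages it defines. These languages are regular, since $\mathbf C_k^h$ can be expanded using $\mathbf Y$. The fragment $\mathrm{LTL}[\mathbf Y]$ consists of the **definite** languages, whose membership depends only on a suffix of bounded length.

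**Automata.** For a complete DFA with states $Q$ and accepting states $F$, we write $q\cdot w$ for the state reached from $q$ on $w$. A **component** is a strongly connected component of the transition graph.

### 2.2 Characterizing $\mathrm{LTL}[\mathbf C_K]$

Consider a long stretch of period $p$. If $p\mid k$, every window of size $k$ in the stretch holds the same multiset of tokens. If $p\mid k+1$, the same is true after adding the current token. The following definitions record what stays hidden in these two cases.

**Definition 2.1.** For $p\ge2$, the **offset** of $K$ at $p$ is
$$
o_K(p)=\begin{cases}
0&\text{if } p\mid k \text{ for all }k\in K,\\
1&\text{otherwise, if } p\mid k\text{ or }p\mid k+1\text{ for each }k\in K,\\
\infty&\text{otherwise.}
\end{cases}
$$

**Definition 2.2.** A **$K$-triple** is a triple of strings $(u,v,z)$ with $|u|=|v|=p\ge1$ of one of two kinds.

- It is **trivial** if $u=v$.
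- It is **proper** if $u\ne v$, the string $v$ is a permutation of $u$, and $u$ and $v$ have a common prefix of length $|z|+o_K(p)$. In particular, $o_K(p)$ is finite.

A proper triple satisfies $p\le k+1$ and $|z|\le p-2<k$ for every $k\in K$. Hence there are only finitely many proper triples.

**Theorem 2.3.** *A regular language is definable in $\mathrm{LTL}[\mathbf C_K]$ if and only if its minimal DFA satisfies the following for every $K$-triple $(u,v,z)$ and all states $q,q'$:*
$$
\text{if } q\cdot u=q \text{ and } q'\cdot v=q', \text{ then } \bigl(q\cdot z\in F\iff q'\cdot z\in F\bigr). \tag{1}
$$

*Proof.* See §A.4. ∎

### 2.3 Characterizing $\mathrm{LTL}[\mathbf P,\mathbf C_K]$

Adding $\mathbf P$ confines the condition to single components.

**Theorem 2.4.** *A regular language is definable in $\mathrm{LTL}[\mathbf P,\mathbf C_K]$ if and only if its minimal DFA satisfies (1) for every $K$-triple and all states $q,q'$ in the same component.*

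*Proof.* See §A.5. ∎

For $K=\{1\}$ there are no proper triples. Theorem 2.3 then reduces to the classical description of definite automata (Perles et al., 1963). Theorem 2.4 reduces to the forbidden configuration of Cohen et al. (1993), as used by Li and Cotterell (2026, Theorem 2.7).

**Corollary 2.5.** *For fixed $K$ and $\Sigma$, definability in either fragment is decidable in time polynomial in the size of a given DFA.*

*Proof.* Minimize the DFA. A trivial triple violates (1) exactly when two distinct states are fixed by a common nonempty string. This is a cycle test in the product automaton. The finitely many proper triples can be checked directly. ∎

**Example 2.6.** Let $\Sigma$ contain $\mathtt a,\mathtt b,\mathtt c$. Then $\Sigma^*\mathtt{ab}\Sigma^*$ is definable in $\mathrm{LTL}[\mathbf P,\mathbf C_k]$ exactly when $k\le2$. Its minimal DFA has an accepting sink and one other component. That component has two rejecting states, which record whether the last token was $\mathtt a$. No nonempty string fixes both states, so trivial triples satisfy (1). For $k\le2$, every proper triple has $z=\varepsilon$ and also satisfies (1). For $k\ge3$, the triple $(\mathtt c^{k-1}\mathtt a,\ \mathtt c^{k-2}\mathtt{ac},\ \mathtt b)$ violates it.

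### 2.4 Counting Cannot Be Eliminated

**Proposition 2.7.** *For $k\le2$, we have $\mathrm{LTL}[\mathbf C_k]=\mathrm{LTL}[\mathbf Y^{\le k}]$, and likewise with $\mathbf P$. For every $k\ge3$, the language defined by $\mathbf C_k^2\pi_{\mathtt a}$ is not definable even in $\mathrm{LTL}[\mathbf P,\mathbf Y^{\le k}]$.*

*Proof.* The first claim follows from
$$\mathbf C_2^2\psi\equiv \mathbf Y^{\le2}\mathbf Y^{\le2}\top\land\neg\mathbf Y^{\le2}\neg\psi .$$
For the second, let $u=\mathtt{ab}^{k-1}$ and $v=\mathtt{aab}^{k-2}$. The language contains every string ending in $v$ and no string ending in $u$. Both $u$ and $v$ contain both tokens. By Lemma A.1(c), every formula of $\mathrm{LTL}[\mathbf P,\mathbf Y^{\le k}]$ therefore confuses some string ending in $u$ with one ending in $v$. ∎

### 2.5 Comparing Sets of Windows

**Theorem 2.8.** *The following are equivalent:*

1. $\mathrm{LTL}[\mathbf C_K]\subseteq\mathrm{LTL}[\mathbf C_J]$;
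2. $\mathrm{LTL}[\mathbf P,\mathbf C_K]\subseteq\mathrm{LTL}[\mathbf P,\mathbf C_J]$;
3. $o_K(p)\le o_J(p)$ *for all* $p\ge2$.

*Proof.* If (3) holds, every $J$-triple is a $K$-triple. Theorems 2.3 and 2.4 then give (1) and (2).

Suppose instead that $o_K(p)>o_J(p)$, and let $v=\mathtt b^{p-1}\mathtt a$.

- If $o_J(p)=0$, choose $k\in K$ with $k\bmod p\ge1$ and let $u=\mathtt{ab}^{p-1}$.
- If $o_J(p)=1$, choose $k\in K$ with $1\le k\bmod p\le p-2$ and let $u=\mathtt{bab}^{p-2}$.

In both cases $(u,v,\varepsilon)$ is a $J$-triple. For large $M$, the formula $\mathbf C_k^{\lfloor k/p\rfloor+1}\pi_{\mathtt a}$ holds on all strings ending in $v^M$ and on none ending in $u^M$. By Lemma A.1(b), its language is not in $\mathrm{LTL}[\mathbf P,\mathbf C_J]$. So (1) and (2) both fail. ∎

The next two corollaries therefore also hold with $\mathbf P$ added to both sides.

**Corollary 2.9.** *$\mathrm{LTL}[\mathbf C_k]\subseteq\mathrm{LTL}[\mathbf C_j]$ if and only if $k\equiv0$ or $k\equiv j\pmod{j(j+1)}$.*

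*Proof.* For $j=1$, both sides always hold. For $j\ge2$, condition (3) says that $j\mid k$ and that $j+1$ divides $k$ or $k+1$. Apply the Chinese remainder theorem. ∎

**Corollary 2.10.** *$\mathrm{LTL}[\mathbf C_K]=\mathrm{LTL}[\mathbf Y]$ if and only if $K$ contains an odd number and $\gcd\{k(k+1)/2 : k\in K\}=1$.*

*Proof.* By Theorem 2.8, equality means that $o_K(2)=1$ and that $o_K(p)=\infty$ for all $p\ge3$. The first condition says that some $k$ is odd. Finiteness of the offset passes to divisors, so the second needs checking only when $p$ is $4$ or an odd prime. Such a $p$ divides $k$ or $k+1$ exactly when it divides $k(k+1)$. ∎

Finally, let $\mathrm{MOD}_m$ denote the predicates that test the position modulo $m$. Li and Cotterell (2026, Proposition 2.13) show that any $m\ge k$ lets window $k$ simulate $\mathbf Y$. For the counting logic we obtain the exact criterion.

**Proposition 2.11.** *Let $m\ge2$. Then $\mathrm{LTL}[\mathbf C_K,\mathrm{MOD}_m]=\mathrm{LTL}[\mathbf Y,\mathrm{MOD}_m]$ if and only if $o_K(p)=\infty$ for every multiple $p\ge2m$ of $m$. The same holds with $\mathbf P$ added to both sides.*

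*Proof.* See §A.6. ∎

For a single window $k$, the criterion says that $m$ is not a proper divisor of $k$ or of $k+1$. The least $m$ that does not divide $k(k+1)$ qualifies, and it is $O(\log k)$.

## 3 The Transformer

We use the recognizer of Li and Cotterell (2026, §3) and make its arithmetic explicit.

### 3.1 Attention

Let $H_n\in\mathbb F^D$ be the column at position $n$, where $\mathbb F$ is a finite set of numbers. A head computes queries, keys and values by linear maps, and scores $S_{n,m}$ by scaled dot products. Its output is
$$
O_n=\sum_{m\text{ visible}}\alpha_{n,m}V_m,\qquad 
\alpha_{n,m}=\frac{\exp S_{n,m}}{\sum_{i\text{ visible}}\exp S_{n,i}} . \tag{2}
$$
A **global** head sees all $m<n$. A **$k$-local** head sees all $m$ with $\max(1,n-k)\le m<n$. A head that sees nothing outputs $0$. The attention map $A$ adds up linear projections of the heads' outputs.

### 3.2 Transformer Architecture

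The input is extended by an end token EOS and embedded token by token, with no positional encoding. Each layer computes
$$
G=\mathrm{LN}(H+A(H)),\qquad H'=\mathrm{LN}(G+f(G)).
$$
Here $\mathrm{LN}$ is layer normalization. As in Li and Cotterell (2026), $f:\mathbb F^D\to\mathbb F^D$ is an arbitrary function applied to each column. A function of the final EOS column decides acceptance.

A transformer is **$K$-local** if each head is $k$-local for some $k\in K$. It is **$K$-hybrid** if global heads are allowed as well.

### 3.3 Fixed Precision

We take $\mathbb F$ to be a binary floating-point format with $t$-bit significands whose normal range contains $[2^{-3t},2^{3t}]$. Each operation is followed by the rounding map $\mathrm{rd}$, which rounds to nearest with ties to even. Overflow saturates, and division by zero returns $0$. Layer normalization is one operation: it subtracts the mean, divides by the standard deviation, and rounds each coordinate.

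The two sums in (2) are rounded after every addition, so their order matters. We consider two orders.

- **Sorted summation** adds the terms in increasing order of value. The result depends only on the multiset of terms, as the counting argument of Li and Cotterell (2026) presupposes.
- **Sequential summation** adds the terms in order of position, as in Nowak et al. (2026).

All other sums use any fixed order.

## 4 Characterizing Transformers

We now connect the fragments of §2 to transformers.

**Theorem 4.1.** *Let $2^t\ge16(\max K)^2$, and use sorted summation. For a language $L$, the following are equivalent:*

1. *$L$ is recognized by a $K$-hybrid transformer;*
2. *$L$ is definable in $\mathrm{LTL}[\mathbf P,\mathbf C_K]$;*
3. *$L$ is regular, and its minimal DFA satisfies (1) for all $K$-triples and all pairs of states in the same component.*

*The same holds for $K$-local transformers, with $\mathrm{LTL}[\mathbf C_K]$ in item 2 and all pairs of states in item 3.*

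*Proof.* Items 2 and 3 are equivalent by Theorems 2.3 and 2.4. For items 1 and 2, see §A.7. ∎

The translation from formulas to transformers works for either summation order. Together with Proposition 2.7, this gives the status of the earlier characterization.

**Corollary 4.2.** *Let $2^t\ge16k^2$. Theorems 4.2 and 4.3 of Li and Cotterell (2026) hold for $k\le2$ under sorted summation. They fail for every $k\ge3$ under either summation order.*

Sequential summation gives local heads additional power.

**Theorem 4.3.** *Let $t$ be sufficiently large in terms of $K$. Suppose local heads use sequential summation and global heads use sorted summation. If $K\ne\{2\}$, then $K$-local transformers recognize exactly $\mathrm{LTL}[\mathbf Y]$, and $K$-hybrid transformers recognize exactly $\mathrm{LTL}[\mathbf P,\mathbf Y]$. If $K=\{2\}$, the classes are those of Theorem 4.1, and are strictly smaller.*

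*Proof.* See §A.8. ∎

Some restriction on global heads is needed. Nowak et al. (2026) show that sequential global attention alone reaches all star-free languages under their free-wiring assumption. Our upper bounds use only that the output of a global head is $\mathrm{LTL}[\mathbf P]$-definable from its input columns.

### 4.1 Outlook

**Window Size.** Under sorted summation, window one remains strictly the strongest single window, as Li and Cotterell (2026) claimed. Beyond that, power depends on residues. Window $2$ simulates windows $6$ and $8$, but not windows $3$, $4$ or $5$. Two arbitrarily large windows can match window one: by Corollary 2.10, the set $\{k,k+2\}$ does so whenever $k\equiv\pm1\pmod 6$. No set of even windows does.

**Reported Experiments.** Without positional encodings, Li and Cotterell (2026, §5.3) find that hybrid models learn $\Sigma^*\mathtt{ab}\Sigma^*$ with $k=1$ and $k=2$, but not with $k=4$. Their theorems do not separate $k=2$ from $k=4$. Example 2.6 does, and it agrees with this observation.

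## 5 Conclusion

We have characterized local and hybrid attention for every finite set of window sizes. With order-independent sums, a window counts, and stacked windows recover token order except on stretches of period $k$ or $k+1$. These exceptions determine both the recognizable languages and all inclusions between sets of windows. With left-to-right sums, the exceptions disappear for every window of size at least three.

## Limitations

Lemma A.4 uses compactness, so we obtain no explicit bound on the number of layers. The precision is independent of the input and the language, but it must grow with the largest window. We do not give upper bounds for other summation orders, such as tree reductions, and we report no new experiments.

## References

- P. Barceló, E. Kostylev, M. Monet, J. Pérez, J. Reutter and J. P. Silva. 2020. The logical expressiveness of graph neural networks. *ICLR*.
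- D. Chiang and P. Cholak. 2022. Overcoming a theoretical limitation of self-attention. *ACL*.
- J. Cohen, D. Perrin and J.-É. Pin. 1993. On the expressive power of temporal logic. *JCSS* 46.
- J. Li and R. Cotterell. 2025. Characterizing the expressivity of transformer language models. arXiv:2505.23623.
- J. Li and R. Cotterell. 2026. Characterizing the expressivity of local attention in transformers. arXiv:2605.00768.
- Q. Li, X. Mao and S.-H. Teng. 2026. Rethinking the role of positional encoding: Sliding-window transformers without PE remain Turing complete. arXiv:2606.01532.
- F. Nowak, R. Cotterell and R. Boumasmoud. 2026. A compositional theory of causally masked transformers. arXiv:2607.26988.
- S. Park, Y. Park and G. Hwang. 2026. On the expressive power of floating-point transformers. arXiv:2601.16450.
- O. Parshina and M. Lisitsyna. 2019. The perfect 2-colorings of infinite circulant graphs with a continuous set of odd distances. arXiv:1903.09444.
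- M. Perles, M. Rabin and E. Shamir. 1963. The theory of definite automata. *IEEE Transactions on Electronic Computers* 12.
- O. Verbitsky and M. Zhukovskii. 2023. Canonization of a random circulant graph by counting walks. arXiv:2310.05788.

## A Proofs

Two strings **agree** on a formula if both satisfy it or neither does. The **window** of size $k$ at $n$ is the set of positions that $\mathbf C_k^h$ inspects at $n$.

### A.1 Triples Are Indistinguishable

**Lemma A.1.** *Let $\psi\in\mathrm{LTL}[\mathbf P,\mathbf C_K]$ have depth $d$, and let $(u,v,z)$ be a $K$-triple. Put $\kappa=\max K$ and let $M\ge(d+1)\kappa$.*

*(a) If $\mathbf P$ does not occur in $\psi$, then $xu^Mz$ and $x'v^Mz$ agree on $\psi$ for all $x,x'$.*

*(b) For all $x,s,s'$, put $y=u^Msv^Ms'$. There is $j\ge0$ such that $xy^ju^Mz$ and $xy^ju^Msv^Mz$ agree on $\psi$.*

*(c) Part (b) also holds when $\psi\in\mathrm{LTL}[\mathbf P,\mathbf Y^{\le k}]$, $\kappa=k$, $z=\varepsilon$, and $u,v$ are strings of length $k$ with the same set of tokens.*

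*Proof.* Consider strings $xu^Mz$ and $x'v^Mz$, and call the displayed powers **blocks**. We first show that the strings agree on $\psi$ under the following hypothesis.

$(*)$ Each subformula $\mathbf P\varphi$ has a single truth value across both blocks and the position immediately after each block.

Define when two block positions, in the same string or in different strings, **match**. For a proper triple, they match if they carry the same token. For a trivial triple, they match if they have the same index within their copies of $u$. We prove two claims by induction on subformulas $\varphi$, where $i$ is the depth of $\varphi$.

1. $\varphi$ has equal values at matching positions that are each preceded by at least $i\kappa$ positions of their own block.
2. For $1\le j\le|z|+1$, $\varphi$ has equal values at the $j$-th positions after the two blocks.

Atoms and Boolean connectives are immediate. For $\mathbf P\varphi'$, claim 1 is $(*)$. Claim 2 follows from $(*)$ and claim 2 for $\varphi'$.

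For $\mathbf C_k^h\varphi'$, all block positions in the relevant windows are late enough for claim 1 to apply to $\varphi'$. It therefore suffices to pair off the two windows so that paired positions either match or lie equally far after their blocks. For a trivial triple, pair them in order.

For a proper triple with $|u|=p$, choose $o\in\{0,1\}$ with $p\mid k+o$. Then $o\le o_K(p)$. Let $T$ be the multiset of tokens in $(k+o)/p$ copies of $u$, or equivalently of $v$.

- In claim 1, each window holds $T$ minus $o$ copies of the current token.
- In claim 2, each window holds $j-1$ positions of $z$ and the last $k-j+1$ block positions. The latter carry $T$ minus the first $o+j-1$ tokens of $u$ or of $v$, respectively. These prefixes are equal, because $o+j-1\le o_K(p)+|z|$.

So the pairing exists in both claims. Claim 2 at $j=|z|+1$ gives agreement on $\psi$.

Part (a) follows, since $(*)$ is then vacuous.

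For (b), the value of $\mathbf P\varphi$ depends only on the strict prefix and changes at most once along a string. Suppose $\psi$ has $r$ such subformulas. In $xy^{r+1}$, none of them changes along some copy of $y$, including the position immediately after that copy. If this is copy number $j+1$, then $(*)$ holds for the two stated strings.

For (c), match positions by token. Every window inside a block contains every token of $u$. So each position in one window matches some position in the other, which is all that $\mathbf Y^{\le k}$ requires. The rest of the proof is unchanged. ∎

### A.2 Periodic Colorings

For a sequence $\gamma$, let $\gamma[i,j]$ be the multiset of $\gamma_i,\dots,\gamma_j$. Let $[e]$ be the multiset containing $e$ once.

The next lemma concerns equitable partitions, also called perfect colorings, of a directed circulant graph. Undirected analogues are studied by Parshina and Lisitsyna (2019), among others. Eigenvalue arguments for color refinement on circulants appear in Verbitsky and Zhukovskii (2023).

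**Lemma A.2.** *Let $(\gamma_n)_{n\in\mathbb Z}$ have least period $p$, and suppose that $\gamma_n$ determines $\gamma[n-k,n-1]$. Then $p\mid k$, or $p\mid k+1$, or $\gamma_1,\dots,\gamma_p$ are pairwise distinct.*

*Proof.* Let $V$ be the space of functions $f:\mathbb Z_p\to\mathbb C$ such that $f(n)$ depends only on $\gamma_n$. It contains the constants and is closed under pointwise products. By hypothesis, it is invariant under the operator
$$(Bf)(n)=\sum_{i=1}^kf(n-i).$$

Write $\mu_j$ for the group of complex $j$-th roots of unity. The characters $\chi_\zeta(n)=\zeta^{-n}$, for $\zeta\in\mu_p$, form an eigenbasis of $B$ with eigenvalues $\lambda(\zeta)=\zeta+\dots+\zeta^k$. We have $\lambda(\zeta)=0$ exactly on $\mu_k\setminus\{1\}$, and $\lambda(\zeta)=-1$ exactly on $\mu_{k+1}\setminus\{1\}$. Moreover,
$$
\lambda=\zeta^{k+1}\,\overline\lambda,\qquad \lambda+1=\zeta^k\,\overline{(\lambda+1)} .
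$$
Hence any eigenvalue other than $0$ and $-1$ determines $\zeta$. Since $V$ is invariant, it contains the components of its elements in each eigenspace.

The **support** of $f$ is the set of $\zeta$ for which $\chi_\zeta$ occurs in $f$. Let $Z$ be the union of the supports of the elements of $V$. If $Z\subseteq\mu_k$, then $p\mid k$. If $Z\subseteq\mu_{k+1}$, then $p\mid k+1$. Assume that neither inclusion holds.

We claim that $Z$ contains some $\eta\notin\mu_k\cup\mu_{k+1}$. Otherwise, $V$ contains nonzero $f$ and $g$ with eigenvalues $0$ and $-1$. Since $\mu_k\cap\mu_{k+1}=\{1\}$, the products $\zeta\xi$ of elements of their supports are pairwise distinct and lie outside $\mu_k\cup\mu_{k+1}$. These products form the support of $fg\in V$, a contradiction. As $\lambda(\eta)$ is a simple eigenvalue, $\chi_\eta\in V$.

Next, we show that $\chi_\zeta\in V$ for every $\zeta\in Z$. This is clear unless $\lambda(\zeta)\in\{0,-1\}$. Suppose $\lambda(\zeta)=0$, and take $f\in V$ with eigenvalue $0$ and with $\zeta$ in its support. The support of $\chi_\eta f$ lies in the coset $\eta\mu_k$. This coset misses $\mu_k$ and meets $\mu_{k+1}$ at most once, so $\lambda$ is injective on that support. Hence $\chi_{\eta\zeta}\in V$, and $\chi_\zeta=\chi_{\eta\zeta}\chi_\eta^{p-1}\in V$. The case $\lambda(\zeta)=-1$ is the same with $\mu_k$ and $\mu_{k+1}$ exchanged.

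Thus $V$ is spanned by the characters in $Z$, and $Z$ is a subgroup of $\mu_p$. Every element of $V$ has period $|Z|$, so $|Z|=p$. Therefore $V$ contains all functions on $\mathbb Z_p$, and $\gamma_1,\dots,\gamma_p$ are distinct. ∎

### A.3 Triples Are the Only Obstruction

Formulas of $\mathrm{LTL}[\mathbf C_K]$ can also be evaluated on a left-infinite string $\cdots x_{-2}x_{-1}$, with position $0$ carrying no token. The proof below uses the standard link between counting modalities and color refinement (see Barceló et al., 2020).

**Lemma A.3.** *Suppose that distinct left-infinite strings $x,x'$ satisfy the same formulas of $\mathrm{LTL}[\mathbf C_K]$ at position $0$. Then $x=\cdots uuz$ and $x'=\cdots vvz$ for a proper $K$-triple $(u,v,z)$.*

*Proof.* The **color** of a position is the set of formulas true there. Let $c_n$ and $c'_n$ be the colors in $x$ and $x'$, so that $c_0=c'_0$. A color determines the token. For each $k\in K$, a color $e$ also determines the multiset $W_k(e)$ of colors in its window. Indeed, among the finitely many colors in two windows, each can be singled out by a formula, and that formula can be counted. Thus
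$$
W_k(c_n)=c[n-k,n-1],\qquad W_k(c'_n)=c'[n-k,n-1]. \tag{3}
$$

**Step 1: colors that do not recur.** Fix $k\in K$, and draw an edge from $e$ to each color in $W_k(e)$. The colors reachable from $c_n$ in between $1$ and $i$ steps are $c_{n-ik},\dots,c_{n-1}$. In particular, the two strings have the same set of colors.

Call a color **recurrent** if it is reachable from itself by a nonempty path. Each occurrence of a recurrent color has an earlier occurrence. If $c_n=c_m$ with $m<n$, then $c_{n-1}\in W_k(c_m)$, so $c_{n-1}$ is recurrent too. The positions with nonrecurrent colors therefore form a final segment, which contains $0$.

The colors in this segment are pairwise distinct, and reachability orders them by position. The same holds in $x'$, so the two segments coincide, color by color. Since $x\ne x'$, there is $r<0$ with the following properties. We have $c_n=c'_n$ for $r<n\le0$, and on $(-\infty,r]$ both sequences take exactly the values in the set $\Gamma$ of recurrent colors.

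**Step 2: periodicity far to the left.** Choose $m\le r-k$ with $c_m=c_r$. Suppose some $e\in\Gamma$ does not occur at positions $m,\dots,r-1$, and let $n<m$ be its last occurrence before $r$. The length of a shortest nonempty path from $c_r=c_m$ to $e$ then equals both $\lceil(r-n)/k\rceil$ and $\lceil(m-n)/k\rceil$. This is impossible, so $\Gamma$ is finite.

By (3), the colors $c_{n-k+1},\dots,c_n$ determine $c_{n-k}$. Hence, far enough to the left, $c$ agrees with a periodic sequence $(\gamma_n)_{n\in\mathbb Z}$. Likewise $c'$ agrees with a periodic $\gamma'$. Both $\gamma$ and $\gamma'$ use all of $\Gamma$, and both satisfy (3) for all $n\in\mathbb Z$ and all $k\in K$. Let $p$ be the least period of $\gamma$.

**Step 3: $p$ divides $k$ or $k+1$, for each $k\in K$.** Suppose instead that $\rho=k\bmod p$ satisfies $1\le\rho\le p-2$. By Lemma A.2, we may identify $\Gamma$ with $\mathbb Z_p$ so that $\gamma_n=n$. Then
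$$W_k(e)=\lfloor k/p\rfloor\,\Gamma+I_e,\qquad I_e=\{e-1,\dots,e-\rho\}.$$
The sets $I_e$ are pairwise distinct, and so are the sets $I_e\cup\{e\}$.

If $\gamma'$ had period $k$, then $W_k$ would be constant on $\Gamma$. If it had period $k+1$, then $W_k(e)+[e]$ would be constant. Neither is the case. By Lemma A.2, each period of $\gamma'$ lists $\Gamma$ without repetition.

Put $e=\gamma'_n$ and $f=\gamma'_{n-1}$, so that $e\neq f$. Equation (3) gives $I_e-I_f=[f]-[\gamma'_{n-k-1}]$, and hence $I_e\setminus I_f=\{f\}$. Since $\rho\le p-2$, we have $f+1\notin I_f$, and so $f+1\notin I_e$. Together with $f\in I_e$, this forces $f=e-1$. Thus $\gamma'$ is a translate of $\gamma$.

As $W_k$ is injective on $\Gamma$, each recurrent color is determined by the $k$ colors before it. So $c=\gamma$ and $c'=\gamma'$ on all of $(-\infty,r]$. Now $c_{r+1}=c'_{r+1}$ gives $W_k(\gamma_{r+1})=W_k(\gamma'_{r+1})$. Hence $\gamma=\gamma'$ and $x=x'$, a contradiction.

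**Step 4: where periodicity ends.** For $k\in K$, put $o_k=0$ if $p\mid k$ and $o_k=1$ otherwise. Let $\hat k=k+o_k$ and $g=\gcd\{\hat k:k\in K\}$. Then $p\mid g$. With $T=\gamma[1,g]$, we have
$$
W_k(e)+o_k[e]=(\hat k/g)\,T\qquad\text{for all }e\in\Gamma .
$$
Comparing consecutive instances of (3) gives $c_n=c_{n-\hat k}$ and $c'_n=c'_{n-\hat k}$ for all $n\le r-1+o_k$. Consequently, $\gamma'$ also has period $g$, and $\gamma'[1,g]=T$. Moreover, $c=\gamma$ and $c'=\gamma'$ up to position $r-1$, and up to $r$ if some $o_k=1$.

If all $o_k=0$, the equality of the two windows at $r+1$ gives
$$[c_r]-[\gamma_r]=[c'_r]-[\gamma'_r].$$
Either both sides vanish or $c_r=c'_r$. In every case, there is $s\in\{r-1,r\}$ such that $c=\gamma$ and $c'=\gamma'$ on $(-\infty,s]$, while $c_n=c'_n$ for $s<n\le0$.

Let $z$ be the common string of tokens at positions $s+1,\dots,-1$. Let $u$ and $v$ be the tokens of $\gamma_{s+1},\dots,\gamma_{s+g}$ and of $\gamma'_{s+1},\dots,\gamma'_{s+g}$. Then $x=\cdots uuz$ and $x'=\cdots vvz$, and $v$ is a permutation of $u$. Since $x\ne x'$, we have $u\ne v$. Hence $g\ge2$ and $o_K(g)=\max_k o_k$.

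**Step 5: the common prefix.** Choose $k$ with $o_k=o_K(g)$, and let $0\le j\le\min(|z|,k)$. The two windows at position $s+1+j$ hold the same multiset of colors. Removing their common part after $s$ gives
$$\gamma[s+1+j-k,\,s]=\gamma'[s+1+j-k,\,s].$$
Subtract this from $\gamma[s+1-\hat k,s]=\gamma'[s+1-\hat k,s]$ and shift by the period $\hat k$. We obtain
$$\gamma[s+1,\,s+j+o_k]=\gamma'[s+1,\,s+j+o_k].$$
As $j$ varies, this shows that $\gamma$ and $\gamma'$ agree at the first $\min(|z|,k)+o_k$ positions after $s$. If $|z|\ge k$, these positions cover a whole period, contradicting $u\ne v$. So $u$ and $v$ have a common prefix of length $|z|+o_K(g)$. ∎

The **$d$-type** of a finite string is the set of formulas of $\mathrm{LTL}[\mathbf C_K]$ of depth at most $d$ that it satisfies. Up to equivalence there are finitely many such formulas. Hence there are finitely many $d$-types, and each is definable in $\mathrm{LTL}[\mathbf C_K]$.

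**Lemma A.4.** *For every $M\ge1$ there is $d$ such that any strings $w,w'$ of the same $d$-type satisfy one of the following:*

*(i) $w=w'$, or both have length at least $M$ and their last $M$ tokens coincide;*

*(ii) $w$ ends in $u^Mz$ and $w'$ ends in $v^Mz$, for a proper $K$-triple $(u,v,z)$.*

*Proof.* Suppose not, and choose a counterexample $(w_d,w'_d)$ for each $d$. Pad all strings on the left with infinitely many copies of a new blank token. Along a subsequence, the padded pairs converge position by position to a pair $(x,x')$.

A formula over the enlarged alphabet has the same value at all blank positions of all padded strings. The number of blanks in a window is $k$ minus the number of original positions in it. By induction, each such formula therefore has an equivalent on unpadded strings. So the padded $w_d$ and $w'_d$ agree on it for large $d$. Since each formula depends on a bounded suffix, $x$ and $x'$ satisfy the same formulas.

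If $x=x'$, then (i) holds for some large $d$. Otherwise, Lemma A.3 gives $x=\cdots uuz$ and $x'=\cdots vvz$ for a proper triple. The blanks of $x$ form an initial segment, and $u$ contains two distinct tokens, so the triple contains no blank. Then (ii) holds for some large $d$. Both cases contradict the choice of the pairs. ∎

### A.4 Proof of Theorem 2.3

Let $q_0$ be the initial state of the minimal DFA.

**Necessity.** Choose $x$ and $x'$ leading from $q_0$ to $q$ and $q'$, and apply Lemma A.1(a).

**Sufficiency.** By minimality, (1) for trivial triples says that two states fixed by the same nonempty string are equal. This has two consequences.

**(F1)** For $u\ne\varepsilon$ and $i\ge|Q|$, the state $q\cdot u^i$ is fixed by $u$. Indeed, it is fixed by some $u^j$ with $j\ge1$. So is $q\cdot u^{i+1}$, and hence the two states are equal.

**(F2)** Two paths with the same label of length at least $|Q|^2$ end in the same state. Indeed, some pair of simultaneous states repeats along them. The two states of that pair are fixed by a common nonempty string, so the paths have merged.

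Apply Lemma A.4 with $M=|Q|^2$, and let $w,w'$ have the same $d$-type. In case (i), they reach the same state by (F2). In case (ii), write $w=xu^Mz$ and $w'=x'v^Mz$. By (F1), the states $q_0\cdot xu^M$ and $q_0\cdot x'v^M$ are fixed by $u$ and $v$, respectively. By (1), $w$ and $w'$ are both accepted or both rejected. The language is therefore a union of $d$-types. ∎

### A.5 Proof of Theorem 2.4

**Necessity.** Choose $x,s,s'$ with $q_0\cdot x=q$, $q\cdot s=q'$ and $q'\cdot s'=q$. The two strings of Lemma A.1(b) reach $q\cdot z$ and $q'\cdot z$, which proves (1).

**Sufficiency.** Here "definable" refers to $\mathrm{LTL}[\mathbf P,\mathbf C_K]$. Fact (F1) still holds, because the two states in its proof share a component. Fact (F2) holds for paths that stay within one common component.

Given a formula $\varphi$, let $\varphi^\circ$ be the result of replacing every atom outside all temporal operators by $\neg\top$. Then $\varphi^\circ$ holds at $n$ exactly when the prefix before $n$ satisfies $\varphi$. So if $\varphi$ defines $E$, then $\mathbf P\varphi^\circ$ defines $E\Sigma^+$. By iteration, $E\Sigma^{\ge i}$ is definable for each $i\ge0$.

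Call a transition between different components a **bridge**. Our plan is to detect each bridge after a fixed delay. Put
$$\Delta=\min K,\qquad m=|Q|^2+1,\qquad M=m+\Delta,$$
and take $d$ from Lemma A.4. For $|w|\ge\Delta$, let $w^-$ be $w$ without its last $\Delta$ tokens.

For a nonempty list $\beta$ of bridges, let $E_\beta$ be the set of strings $w$ such that the run on $w^-$ takes exactly the bridges $\beta$ and ends with a bridge. For the empty list, let $E_\beta=\Sigma^\Delta$. Only finitely many $E_\beta$ are nonempty.

A string $w\in E_\beta\Sigma^*$ has a unique prefix in $E_\beta$. Its **age** is the number of tokens after that prefix. Its **$\beta$-profile** consists of its $d$-type and its age capped at $m+1$. There are finitely many $\beta$-profiles, and each is definable whenever $E_\beta$ is.

Let $w,w'\in E_\beta\Sigma^*$ have the same $\beta$-profile. We record what each case of Lemma A.4 implies.

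**(O1)** Suppose (i) holds. Suppose also that the runs on $w^-$ and $w'^-$ take no bridge after $\beta$, except possibly as their last transition. Then the runs end in the same state and, if the age is positive, with the same transition.

To see this, let $y$ and $y'$ be the parts of $w^-$ and $w'^-$ read after $\beta$. Their lengths are the two ages, and they are read from the same state. Either $y=y'$, or they share their last $m$ tokens. In the latter case, (F2) applies to the $|Q|^2$ tokens before the last one.

**(O2)** Suppose (ii) holds, with $w=xu^Mz$. Then the last transition on $w^-$ is not a bridge, and $q_0\cdot w^-$ lies in the component of $q_0\cdot xu^M$. The same holds for $w'$ and $v$.

Indeed, $|z|\le\Delta$ and $(M-|Q|)|u|>\Delta$. So $w^-$ ends inside the block $u^M$, strictly after its first $|Q|$ copies of $u$. By (F1), the run stays in one component from the end of those copies to the end of the block.

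**Each $E_\beta$ is definable.** We use induction on the length of $\beta$. The empty list is immediate. Suppose $E_\beta$ is definable. For each bridge $e$, let $Z_e$ be the set of strings in $E_\beta\Sigma^+$ that share their $\beta$-profile with some member of $E_{\beta e}$. Then $Z_e$ is definable and contains $E_{\beta e}$. Put $Z=\bigcup_eZ_e$ and $E'=\bigcup_eE_{\beta e}$.

We claim that any $w\in Z_e$ with no proper prefix in $E'$ belongs to $E_{\beta e}$. Choose $w'\in E_{\beta e}$ with the same profile. The run on $w'^-$ ends with a bridge, so (O2) rules out case (ii). Since $w$ has no proper prefix in $E'$, observation (O1) applies. It shows that the run on $w^-$ also ends with $e$, which proves the claim.

It follows that
$$E_{\beta e}=Z_e\setminus Z\Sigma^+ .$$
The inclusion $\supseteq$ follows from the claim, since $E'\subseteq Z$. For $\subseteq$, a string in $E_{\beta e}$ has no proper prefix in $E'$. By the claim applied to its proper prefixes, it has none in $Z$ either. This completes the induction.

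**The language is definable.** The strings $w$ for which the run on $w^-$ takes exactly the bridges $\beta$ form the definable set
$$E_\beta\Sigma^*\setminus\bigcup_eE_{\beta e}\Sigma^*.$$
Let $w,w'$ lie in this set and have the same $\beta$-profile.

In case (i), $w^-$ and $w'^-$ reach the same state by (O1), and they are followed by the same $\Delta$ tokens. In case (ii), write $w=xu^Mz$ and $w'=x'v^Mz$. By (O2), the states $q_0\cdot xu^M$ and $q_0\cdot x'v^M$ both lie in the component reached after $\beta$. By (F1), they are fixed by $u$ and $v$, so (1) applies. In both cases, $w$ and $w'$ are both accepted or both rejected.

Finally, each string shorter than $\Delta$ is alone in its $d$-type, by Lemma A.4. The language is thus a finite union of definable sets. ∎

### A.6 Proof of Proposition 2.11

Call a string over an alphabet $\Sigma'\times\mathbb Z_m$ **indexed** if its $n$-th token has second component $n\bmod m$.

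**Sufficiency.** Apply Lemma A.4 over $\{0,1\}\times\mathbb Z_m$ with $M=2$. Consider two indexed strings with the same $d$-type and the same length modulo $m$. In case (ii), the occurrence of $uu$ forces $m\mid|u|$, so $|u|=m$ by hypothesis. Then $u$ and $v$ contain each residue once, at the same places. Being permutations of each other, they are equal, a contradiction. So case (i) holds.

On indexed strings, "the last bit is $1$" is therefore a Boolean combination $\varphi$ of $d$-types and modular predicates. Form $\varphi^\circ$ as in §A.5, leaving the modular predicates in place. Replace each atom $\pi_{(1,r)}$ by "$\psi$ holds and the position is $r$ modulo $m$", and each $\pi_{(0,r)}$ by the same statement with $\neg\psi$. The result is equivalent to $\mathbf Y\psi$ at every position.

**Necessity.** Let $p\ge2m$ be a multiple of $m$ with $o_K(p)\le1$. Let $u$ and $v$ be the indexed versions of $\mathtt b^{p-1}\mathtt a$ and $\mathtt b^{p-m-1}\mathtt a\mathtt b^m$. Then $(u,v,\varepsilon)$ is a proper $K$-triple.

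On indexed strings whose length is divisible by $m$, modular predicates can be expressed by atoms. Lemma A.1(b), with $x=s=s'=\varepsilon$, now shows that $\Sigma^*\mathtt a$ is not definable in $\mathrm{LTL}[\mathbf P,\mathbf C_K,\mathrm{MOD}_m]$. But $\mathbf Y\pi_{\mathtt a}$ defines it. ∎

### A.7 Proof of Theorem 4.1

**From transformers to formulas.** By induction on layers, we construct for each $e\in\mathbb F^D$ a formula stating that the current column equals $e$. The embedding depends only on the token, and EOS is the position where all atoms are false. Every columnwise operation is a function on a finite set, so it is handled by Boolean connectives.

Under sorted summation, the output of a $k$-local head depends only on the current column and the multiset of visible columns. The operators $\mathbf C_k^h$ specify this multiset.

For a global head, note that equal terms are adjacent in a sorted sum. The map $x\mapsto\mathrm{rd}(x+a)$ is monotone on $\mathbb F$, so each of its orbits is constant after $|\mathbb F|$ steps. Both sums in (2) therefore depend only on the current column and on the multiplicities of the visible columns, capped at $|\mathbb F|$. As in Li and Cotterell (2025), the formulas
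$$\mathbf P^{1}\psi=\mathbf P\psi,\qquad \mathbf P^{h+1}\psi=\mathbf P(\psi\land\mathbf P^h\psi)$$
count earlier positions up to any fixed threshold.

**From formulas to transformers.** Pick $k_0\in K$, and let $\theta_0=\top$ and $\theta_{j+1}=\mathbf C_{k_0}^1\theta_j$. The formula $\theta_j$ says that at least $j$ positions precede the current one. We compute $\theta_0,\dots,\theta_{\max K}$ and then the subformulas of the given formula, storing one bit for each.

*Encoding.* We control layer normalization with coordinates of opposite sign, a standard device (Chiang and Cholak, 2022). With $r$ bits, take $D=8r$. Encode true by $(2,-2,0,0)$ and false by $(0,0,2,-2)$, and leave the remaining coordinates zero. Such a **code** has mean $0$ and variance $1$. The embedding sets the bits for $\top$ and the atoms.

*One layer.* Each layer has one head with all scores zero. Its values depend on one bit, and any two desired values of the magnitudes used below can be read exactly from the code by a linear map. The layer writes a scalar $O$, with $|O|\le2^{2t}$, as $(O,-O)$ into two of the unused coordinates.

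Normalization then divides the column by $\sigma=(1+2O^2/D)^{1/2}$. The bit coordinates do not underflow, so $G$ determines the old bits. If $O=0$ or $|O|\ge2^{-t}$, then $G$ also determines whether $O=0$. In that case, the ratio of two coordinates of $G$ gives $O/2$ up to two rounding errors.

Let $e$ be any code computed from $G$. Put $f(G)_i=-G_i$ where $e_i=0$, and $f(G)_i=2^{t+2}e_i$ elsewhere. Bit coordinates satisfy $|G_i|\le2$, so $G+f(G)$ rounds to $2^{t+2}e$, which normalizes to $e$. A layer can thus update the bits by any function of $G$. This handles Boolean connectives.

*The operator $\mathbf P\psi$.* Use a global head with value $1$ where $\psi$ holds and $0$ elsewhere. With $\ell\ge1$ visible positions, the denominator is $\min(\ell,2^t)$. The common weight therefore lies in $[2^{-t},1]$. If no visible position satisfies $\psi$, then $O=0$. Otherwise, $2^{-t}\le O\le2^t$ by monotonicity of rounded addition.

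*The operator $\mathbf C_k^h\psi$.* Use the same values in a $k$-local head. For $h=1$, test whether $O=0$; this suffices for the $\theta_j$. For general $h$, the bits $\theta_j$ give the number $\ell\le k$ of visible positions.

Suppose $b$ of these positions satisfy $\psi$. Multiplying the ratio above by $2\ell$ gives $b$ up to at most $k+2$ relative errors, each at most $2^{-t}$. The absolute error is at most $2k(k+2)2^{-t}<1/2$, so $b$ is determined.

In each of these sums all nonzero terms are equal. The construction therefore works for either summation order. ∎

### A.8 Proof of Theorem 4.3

If $K=\{2\}$, each sum in a local head has at most two terms. Rounded addition is commutative, so Theorem 4.1 applies. Strictness follows from Corollary 2.10.

Let $K\ne\{2\}$. The output of a local head is a function of the current column and a bounded sequence of preceding columns, which $\mathbf Y$ can specify. The upper bounds follow as in §A.7.

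For the lower bounds, it remains to compute $\mathbf Y\psi$ from a stored bit $\psi$. This is immediate if $1\in K$, so assume $K$ contains some $k\ge3$. We may use all operators $\mathbf C_k^h$.

At positions $n\le k$, the bits $\theta_j$ determine $n$. For $2\le n\le k$, we apply $\mathbf C_k^1$ to the formula "$\psi$ holds and the position is $n-1$". At $n=1$, the answer is false.

At positions $n>k$, first compute the number $b$ of positions in the window that satisfy $\psi$. The cases $b=0$ and $b=k$ are trivial. Since $k\ge3$, we may exchange $\psi$ and $\neg\psi$ if necessary and assume $2\le b<k$. We use a separate layer for each such case, and ignore its output at all other positions. Below, $k$ is fixed and $t$ is large.

Use a head with zero scores and two value coordinates. Its weight on a full window is $\alpha=\mathrm{rd}(1/k)$. The value $\mathrm{rd}(X/\alpha)$ contributes a term within relative error $3\cdot2^{-t}$ of a target $X$. We can thus arrange the following terms.

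- A position satisfying $\psi$ contributes the same number $a=2^{t+1}/(2b-1)+O(1)$ to both coordinates.
- Any other position contributes $b^-$ to the first coordinate and $b^+$ to the second, where $b^-<1<b^+$ and $|b^\pm-1|\le2^{4-t}$.

Once a partial sum includes $i$ copies of $a$, with $1\le i\le b$, it equals
$$2^t\cdot\frac{2i}{2b-1}+O_k(1).$$
The ratio $2i/(2b-1)$ is not a power of two, because $2b-1$ is odd and exceeds $i$. For each $i$, all these partial sums therefore lie well inside a single interval between consecutive powers of two. For $i<b$, the spacing of $\mathbb F$ in that interval is a power of two between $1/(2k)$ and $1$. For $i=b$, the spacing is $2$.

Suppose $j_0$ positions of the window precede the first one satisfying $\psi$. Both partial sums are then $j_0+O_k(2^{-t})$, and adding the first $a$ makes both exactly $a+j_0$. Until the last $a$ is added, each $b^\pm$ increases its sum by exactly $1$, and each $a$ acts identically on the two sums. So the sums are equal immediately after the last $a$.

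From then on the spacing is $2$. Adding $b^-$ has no effect, while adding $b^+$ adds $2$. Let the output projection subtract the first coordinate from the second. Then $O=2j_1$, where $j_1$ is the number of positions in the window after the last one satisfying $\psi$. Hence $O=0$ exactly when $\mathbf Y\psi$ holds.

At every position, including those where the output is ignored, $|O|=O_k(2^t)\le2^{2t}$. The layer construction of §A.7 therefore applies and stores the required bit. ∎
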